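# Cancellation as a Resource: Tight Bounds for Matrix Multiplication Approximation via Signed Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping $k$ of the $n$ column products in $AB^\top$ recovers a fraction $k/n$ of its energy on Gaussian inputs. We ask what the same number of multiplications can recover when each may combine arbitrary linear forms, subject to a cap $\rho$ on the structure ratio, which measures cancellation among the terms. The answer is asymptotically $\min(1,\rho k/n)$. When this fraction is constant, our proof covers all $\rho\le n^{0.17}$. The result rests on an explicit exact algorithm that writes $AB^\top$ as a signed sum of Walsh–Hadamard convolutions. It takes $O(n^{2.829})$ operations, and its growth factor, a standard measure of numerical instability, is within $1+o(1)$ of the smallest possible. A variant has exponent $2.799$ and improves on Strassen's algorithm in both exponent and growth factor. We also show that no expansion of our type combines near-optimal growth with an exponent below $5/2$.

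**Keywords:** Matrix Multiplication Approximation, Structure Ratio, Bilinear Algorithms, Growth Factor, Walsh–Hadamard Transform, Linear Codes

## 1 Introduction

Approximate Matrix Multiplication (AMM) trades accuracy for work. On unstructured inputs the standard methods trade them linearly: a fraction $k/n$ of the work buys a fraction $k/n$ of the product.

The paper *Unveiling the Hidden Structure* (Anonymous; henceforth UHS) studies the best approximation of $AB^\top=\sum_j a_jb_j^\top$ by $k$ weighted terms. Its bounds depend on a structure ratio $\rho_G$, the total energy of the terms divided by the energy of their sum. At $\rho_G=1$ they give relative error $1-k/n$, and they weaken as $\rho_G$ grows.

In UHS the data dictate the terms. An algorithm designer can choose other terms, and fast matrix multiplication shows that terms which cancel can break the linear law. But cancellation also amplifies rounding errors. This raises a quantitative question: *how much work can a given amount of cancellation save?*

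The Cauchy–Schwarz inequality shows that structure ratio $\rho$ saves at most a factor $\rho$. Attaining this limit is the hard direction. It calls for a subcubic algorithm whose terms are, in total norm, essentially no larger than those of the classical algorithm. No recursion on a fixed identity, such as Strassen's, has this property.

Our main contributions are:

- **An exact algorithm** with $O(n^{2.829})$ operations and growth factor $(1+o(1))n^3$, where $n^3$ is the minimum. It is deterministic and uses $O(n^2)$ working memory (Theorem 4.1).
- **The optimal error** under a cancellation budget, and under noisy multiplications, each with its sharp leading constant (Theorem 4.2 and Corollary 4.3).
- **Two limits.** Growth exactly $n^3$ permits no saving at all, and our type of expansion needs $n^{5/2}/2$ multiplications to come within ten percent of it (Propositions 4.5 and 4.6).

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 states the results, and Section 5 works through small instances. Appendix A contains the proofs.

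## 2 Problem Formulation

### 2.1 Bilinear Approximation as a Quadratic Problem

Let $A,B\in\mathbb R^{n\times n}$. A *scheme* with $r$ terms is a list of real $n\times n$ matrices $(U_s,V_s,W_s)_{s=1}^r$, fixed before the input is seen. Repeated terms are allowed. The scheme returns

$$\widetilde C=\sum_{s=1}^r\langle U_s,A\rangle\,\langle V_s,B\rangle\,W_s ,$$

and it is *exact* if $\widetilde C=AB^\top$ for all inputs. One column product $a_jb_j^\top$ takes $n^2$ multiplications, so a budget of $k$ column products means $r\le kn^2$.

Define the *interaction matrix* $G$ and the vectors $q,c$ by

$$G_{st}=\langle U_s,U_t\rangle\langle V_s,V_t\rangle\langle W_s,W_t\rangle,\qquad q_s=\langle U_sV_s^\top,W_s\rangle,\qquad c_s=\sqrt{G_{ss}}.$$

Unless stated otherwise, $A$ and $B$ have independent standard normal entries. Then $\mathbb E\|AB^\top\|_F^2=n^3$, and the quadratic identity of UHS takes the following form.

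**Lemma 2.1.** *Every scheme satisfies $|q_s|\le c_s$, $\ \mathbb E\|\widetilde C\|_F^2=\mathbf 1^\top G\mathbf 1$, and*

$$\mathbb E\|AB^\top-\widetilde C\|_F^2=n^3-2\,\mathbf 1^\top q+\mathbf 1^\top G\mathbf 1. \tag{1}$$

*Proof.* See Appendix A.1. ∎

### 2.2 The Structure Ratio and the Growth Factor

**Definition 2.2.** *The structure ratio and the growth factor of a scheme are*

$$\rho_G=\frac{\operatorname{Tr}G}{\mathbf 1^\top G\mathbf 1},\qquad \gamma=\sum_s c_s=\sum_s\|U_s\|_F\|V_s\|_F\|W_s\|_F .$$

*We write $v_k^*(\rho)$ for the infimum of $n^{-3}\,\mathbb E\|AB^\top-\widetilde C\|_F^2$ over schemes with $r\le kn^2$ and $\operatorname{Tr}G\le\rho\,\mathbf 1^\top G\mathbf 1$.*

Keeping $k$ fixed columns gives a diagonal $G$, so $\rho_G=1$, and the relative error is $1-k/n$. An exact scheme has $\mathbf 1^\top q=n^3$ and hence $\gamma\ge n^3$. The classical algorithm attains this value.

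The ratio has a direct numerical meaning. Say that the multiplications have *noise level* $u$ if the $s$-th product is returned with an extra factor $1+\delta_s$, while all linear steps are exact. Here the $\delta_s$ have mean zero and variance $u^2$, and are independent of each other and of the input. Such noise adds $u^2\operatorname{Tr}G$ to (1), which is $u^2\rho_G$ times the energy of the output.

## 3 Related Work

**Sampling and Sketching.** Sampling $k$ columns gives expected squared error at most $\|A\|_F^2\|B\|_F^2/k$ (Drineas et al., 2006). Sketching has the same dependence on $k$ (Sarlós, 2006; Pagh, 2013). UHS refines these bounds for a given instance. Its selection may depend on the data, so our lower bounds, which concern fixed schemes, do not apply to it.

**Convolution-Based Methods.** Building on Cohn et al. (2005), Uffenheimer & Weinstein (2025) multiply matrices by summing convolutions. They state the exponent $2.89$, or about $2.85$ after tuning, and obtain AMM error of order $k^{-1.1}$. They remark that other group constructions may be faster. They do not analyse growth factors.

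**Stability of Fast Algorithms.** Strong componentwise stability requires $n^3$ multiplications (Miller, 1975), while fast recursive algorithms satisfy normwise bounds with polynomial losses (Bini & Lotti, 1980; Demmel et al., 2007). Dai & Lim (2022) bound the forward error by a multiple of $\gamma$. The least possible $\gamma$ is the tensor nuclear norm, which equals $n^3$ (Derksen, 2016). Dumas et al. (2024) lower $\gamma$ for seven-term $2\times2$ schemes from Strassen's $14.83$ to $12.07$. With no constraint on growth, the exponent over $\mathbb C$ is at most $9/4$ (OpenAI, 2026).

| Scheme | Multiplications | Growth factor |
|---|---|---|
| Classical | $n^3$ | $n^3$ |
| Strassen (1969) | $\approx n^{2.807}$ | $\approx n^{3.890}$ |
| Dumas et al. (2024) | $\approx n^{2.807}$ | $\approx n^{3.593}$ |
| Uffenheimer & Weinstein (2025) | $\approx n^{2.85}$ | not analysed |
| Theorem 4.1, $\eta=0$ | $O(n^{2.829})$ | $(1+o(1))n^3$ |
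| Theorem 4.1, $\eta=1/7$ | $O(n^{2.799})$ | $O(n^{3.143})$ |

Table 1: Exact schemes for $n\times n$ products.

**Positioning Our Work.** We know of no published truly subcubic scheme with $\gamma=n^{3+o(1)}$. Our construction draws on three older ideas:

- Computing a cheap aggregate and subtracting the unwanted products goes back to Pan (1978).
- Expanding a vector in indicators of affine subspaces, while tracking both their number and their total norm, parallels stabilizer rank and extent (Bravyi et al., 2019).
- Lemma A.3 is the usual random-coding estimate.

What we add is an identity over $\mathbb F_4$ (Lemma A.2) whose aggregate has exactly the classical growth factor and whose corrections can be made small in total norm.

## 4 Main Results

Let $\mathbb K=\mathbb F_4=\{0,1,\theta,\theta^2\}$, where $\theta^2=\theta+1$, and let $n=2^D$. A *flat* is a $\mathbb K$-affine subspace of $\mathbb K^D$. An *expansion* of a set $P\subseteq\mathbb K^D$ is an identity of real-valued functions

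$$\mathbb 1_P=\sum_{\nu=1}^R\lambda_\nu\mathbb 1_{F_\nu},$$

where each $F_\nu$ is a flat. Its *length* is $R$ and its *weight* is $\Lambda=\sum_\nu|\lambda_\nu|\,2^{\dim F_\nu}$.

Every expansion of the binary cube $\mathbb F_2^D\subset\mathbb K^D$ yields an exact scheme with $r=Rn^2$ and $\gamma=\Lambda n^2$ (Lemma A.1). Each flat contributes a batch of convolutions of total length $n^2$. Expanding the cube into its $n$ points gives the classical algorithm. We therefore look for far fewer flats with almost the same weight.

### 4.1 Tight Bounds via Signed Convolutions

For $0\le\eta\le1/7$, put

$$\alpha_\eta=\frac{\log4}{\log\big(8/(1+2^{-1-2\eta})\big)},\qquad \alpha:=\alpha_0=0.8281\ldots,\qquad \alpha_{1/7}=0.7986\ldots$$

**Theorem 4.1** (Fast Multiplication with Optimal Growth). *Let $n=2^D$, $0<\varepsilon\le1/2$ and $0\le\eta\le1/7$. There is an explicit exact scheme with*

$$r\le8\,\varepsilon^{-\alpha_\eta}\,n^{2+\alpha_\eta},\qquad \gamma\le\frac{n^{3+\eta}}{1-\varepsilon}.$$

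*It is a signed sum of convolutions over groups $\mathbb Z_2^j$, and it can be evaluated with $O(r\log n)$ arithmetic operations and $O(n^2)$ working memory. For arbitrary $n$, there is an exact scheme with $O(n^{2.829})$ operations and $\gamma=(1+o(1))n^3$.*

*Proof.* We partition the cube into binary affine subspaces with varying directions and extend each one to a flat. These flats have total weight $n$. Their non-binary points regroup along other directions into sets of much smaller weight, which we subtract. A linear code controls the total weight of these corrections. See Appendices A.2–A.4. ∎

**Theorem 4.2** (Optimal Error under a Cancellation Budget). *Let $k>0$ and $\rho\ge1$. Put $\mu=\min(1,\rho k/n)$ and $N=\mu^{1/3}n$. Then*

$$\Big(1-24\sqrt{\rho/N^{1-\alpha}}\Big)\,\mu\ \le\ 1-v_k^*(\rho)\ \le\ \mu .$$

*Proof.* The right inequality is Cauchy–Schwarz. For the left, we equalize the term sizes in Theorem 4.1 and apply the resulting scheme to a sub-product. See Appendix A.5. ∎

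**Discussion and Interpretation.** If $\mu$ is bounded away from zero and $\rho\le n^{0.17}$, then

$$v_k^*(\rho)=\Big(1-\frac{\rho k}{n}\Big)_++o(1).$$

At $\rho=1$, the linear law is optimal among all bilinear schemes. For larger $\rho$ in this range, the best speedup asymptotically equals the structure ratio. If $\rho\le n^{0.11}$, the two bounds agree within a factor $1+o(1)$ for every budget $k\ge1$.

**Analytical Consequences.** When multiplications are noisy, the noise itself penalizes cancellation, and no cap on $\rho_G$ is needed.

**Corollary 4.3** (Noisy Multiplications). *Let $n=2^D$, $0<\varepsilon\le1/2$ and $k\ge64\,\varepsilon^{-2}n^\alpha$. At noise level $u$, the infimum $v$ of the relative squared error over schemes with $r\le kn^2$ satisfies*

$$\frac{u^2n}{k+u^2n}\ \le\ v\ \le\ (1-\varepsilon)^{-3}\,\frac{u^2n}{k+u^2n}.$$

Thus, as long as $k\gg n^\alpha$, one extra bit of precision is worth a fourfold reduction in multiplications.

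**Corollary 4.4** (Arbitrary Inputs). *For any fixed $A,B$ and $1\le k\le n^{4/5}$, column sampling followed by convolutions gives, in $O(kn^2\log n)$ operations, an unbiased estimate with*

$$\mathbb E\|AB^\top-\widetilde C\|_F^2\le2\,k^{-5/4}\,\|A\|_F^2\|B\|_F^2 .$$

Both corollaries are proved in Appendix A.6.

### 4.2 Limits on Further Improvement

**Proposition 4.5** (Some Excess Growth Is Necessary). *Every exact scheme with $r<n^3$ satisfies*

$$\gamma\,(\gamma-n^3)\ge\frac{(n^3-r)^2}{2n}.$$

*Proof.* See Appendix A.7. ∎

Both $r$ and $\gamma$ multiply under recursion. Hence recursing on any fixed scheme that saves multiplications gives $\gamma=n^{3+c}$ with $c>0$. Our construction avoids this loss because its code grows with $n$.

**Proposition 4.6** (A Barrier for Expansions). *Every expansion of $\mathbb F_2^D$ satisfies $R\sqrt n\ge6n-5\Lambda$. In particular, if the associated scheme has $\gamma\le1.1\,n^3$, then it has at least $n^{5/2}/2$ terms.*

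*Proof.* See Appendix A.8. ∎

## 5 Validation: Small Instances and Scope

The smallest case can be checked by hand. In $\mathbb K^3$, consider the four lines

$$(a,0,0),\qquad(a,a,1),\qquad(a,1,a+1),\qquad(a,a+1,a),\qquad a\in\mathbb K .$$

For $a\in\{0,1\}$ they list each point of $\mathbb F_2^3$ once. Their other eight points form the two lines

$$(\theta,\theta z,z),\qquad(\theta^2,\theta^2z,z),\qquad z\in\mathbb K .$$

So the cube is four lines minus two lines.

More generally, take $t=1$ and let $H$ be the all-ones column in Lemma A.2. For $n=2\cdot4^m$ this gives

$$r=\tfrac12n^3+2n^2,\qquad\gamma=\big(1+\sqrt{2/n}\big)\,n^3 .$$

| $n$ | $r/n^3$, this family | $\gamma/n^3$, this family | $r/n^3$, Dumas et al. | $\gamma/n^3$, Dumas et al. |
|---|---|---|---|---|
| 8 | 0.750 | 1.500 | 0.670 | 3.4 |
| 32 | 0.563 | 1.250 | 0.513 | 7.8 |
| 128 | 0.516 | 1.125 | 0.393 | 17.8 |

Table 2: Values computed from the formulas. The $2\times2$ scheme is applied with full recursion.

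**Practical Implications and Limitations.** We ran no experiments. At these sizes the additions in the transforms outweigh the multiplications saved, so we claim no practical speedup. A small growth factor is a normwise property and does not imply componentwise accuracy. We also do not determine the least exponent compatible with growth $(1+o(1))n^3$. For expansions into flats it lies in $[2.5,\,2.829]$, and our lower bound does not cover general schemes.

## A Appendix: Proofs

### A.1 Proof of Lemma 2.1

For a standard Gaussian matrix, $\mathbb E[\langle U,A\rangle A]=U$. Since $A$ and $B$ are independent, the expected inner product of terms $s$ and $t$ is $G_{st}$. Likewise, the expected inner product of term $s$ with $AB^\top$ is $q_s$. Expanding the squares gives both identities. Finally,

$$|q_s|\le\|U_s\|_2\|V_s\|_F\|W_s\|_F\le c_s, \tag{2}$$

where $\|\cdot\|_2$ is the spectral norm. ∎

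### A.2 From Expansions to Schemes

**Lemma A.1.** *An expansion of $\mathbb F_2^D$ with length $R$ and weight $\Lambda$ gives an exact scheme with $r=Rn^2$ and $\gamma=\Lambda n^2$. The scheme can be evaluated with $O(Rn^2\log n)$ arithmetic operations and $O(n^2)$ working memory.*

*Proof.* Index rows and columns by $\mathbb F_2^D$. Each element of $\mathbb K^D$ is uniquely $x+\theta y$ with $x,y\in\mathbb F_2^D$. Rearrange the inputs as

$$f(x+\theta y)=A_{x,\,y},\qquad g(x+\theta y)=B_{x+y,\,y}.$$

For $P\subseteq\mathbb K^D$, define

$$T_P(w)=\sum_{p\in P}f(w+\theta p)\,g(w+\theta^2p).$$

This expression is linear in $\mathbb 1_P$. Since $\theta^2=1+\theta$,

$$T_{\mathbb F_2^D}(x+\theta y)=\sum_{p\in\mathbb F_2^D}A_{x,\,y+p}\,B_{x+y,\,y+p}=(AB^\top)_{x,\,x+y}.$$

So $\sum_\nu\lambda_\nu T_{F_\nu}$ lists the entries of $AB^\top$, each exactly once.

It remains to compute $T_F$ for a flat $F=p_0+L$. Fix a coset $w_0+L$, and for $z\in L$ put

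$$f_0(z)=f(w_0+\theta p_0+\theta z),\qquad g_0(z)=g(w_0+\theta^2p_0+\theta^2z).$$

Using $\theta^3=1$ and $\theta+\theta^2=1$, we get

$$T_F(w_0+z)=\sum_{l\in L}f_0(\theta^2z+l)\,g_0(\theta z+l)=\sum_{z_1+z_2=z}f_0(z_1)\,g_0(z_2).$$

This is a convolution over the additive group of $L$, whose characters $\chi$ take values $\pm1$. It equals

$$\sum_\chi\Big(\sum_{z_1\in L}\chi(z_1)f_0(z_1)\Big)\Big(\sum_{z_2\in L}\chi(z_2)g_0(z_2)\Big)\frac{\chi(z)}{|L|}.$$

There are $|L|$ terms, each with

$$c_s=|L|^{1/2}\cdot|L|^{1/2}\cdot|L|^{-1/2}=2^{\dim F}.$$

The $n^2/|L|$ cosets together give $n^2$ terms. Fast Walsh–Hadamard transforms evaluate them in $O(n^2\log n)$ operations. The flats can be processed one at a time, which gives the memory bound. ∎

### A.3 The Basic Identity and the Code

Let

$$\Theta=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad E_\xi=\{(\Theta+\xi I)v:\ v\in\mathbb F_2^2\}\subseteq\mathbb K^2\quad(\xi\in\mathbb K).$$

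We have $\det(\Theta+\xi I)=\xi^2+\xi+1$, so there are two cases.

- If $\xi\in\mathbb F_2$, the matrix is binary and invertible. Thus $E_\xi=\mathbb F_2^2$.
- If $\xi=\xi_0+\theta$ with $\xi_0\in\mathbb F_2$, the matrix has rank one over $\mathbb K$. The map $v\mapsto(\Theta+\xi_0I)v+\theta v$ is still injective on $\mathbb F_2^2$, because its $\theta$-component is $v$. Its four values therefore fill the column space, and $E_\xi$ is a $\mathbb K$-line.

In both cases, $v\mapsto(\Theta+\xi I)v$ is a bijection from $\mathbb F_2^2$ onto $E_\xi$. The saving comes from the second case: four separate points have weight $4$, while a line has weight $2$.

**Lemma A.2.** *Let $t,m\ge1$, $D=t+2m$ and $H\in\mathbb F_2^{m\times t}$. For $v=(v_1,\dots,v_m)\in(\mathbb F_2^2)^m$, define*

$$F_v=\big\{\big(a,\ (\Theta+(Ha)_1I)v_1,\ \dots,\ (\Theta+(Ha)_mI)v_m\big):\ a\in\mathbb K^t\big\}.$$

*For $a\in\mathbb K^t$, define $J_a=\{a\}\times E_{(Ha)_1}\times\dots\times E_{(Ha)_m}$. Then each $F_v$ is a flat of dimension $t$, and*

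$$\mathbb 1_{\mathbb F_2^D}=\sum_v\mathbb 1_{F_v}-\sum_{a\in\mathbb K^t\setminus\mathbb F_2^t}\mathbb 1_{J_a}. \tag{3}$$

*Proof.* Each $F_v$ is the graph of a $\mathbb K$-affine function of $a$. Fix $a$. By the bijections above, the point of $F_v$ over $a$ runs through $J_a$ exactly once as $v$ varies. Hence

$$\sum_v\mathbb 1_{F_v}=\sum_{a\in\mathbb K^t}\mathbb 1_{J_a}.$$

For binary $a$ we have $J_a=\{a\}\times\mathbb F_2^{2m}$, and these sets partition $\mathbb F_2^D$. ∎

Write $|y|$ for the Hamming weight of a binary vector $y$.

**Lemma A.3.** *For $0<x<1$ there is $H\in\mathbb F_2^{m\times t}$ with*

$$\sum_{d\in\mathbb F_2^t\setminus\{0\}}x^{|Hd|}\le2^t\Big(\frac{1+x}2\Big)^m .$$

*It can be found with $O(m4^t)$ inner products.*

*Proof.* With no rows, the sum is $2^t-1$. Appending a uniformly random row multiplies each summand by $(1+x)/2$ in expectation. Append the best of the $2^t$ possible rows, and repeat $m$ times. ∎

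### A.4 Proof of Theorem 4.1

Fix $\eta$ and $\varepsilon$. Put $x=2^{-1-2\eta}$ and $\beta=8/(1+x)$, so that $\beta^{\alpha_\eta}=4$. Since $0.4<x\le0.5$, we have $4<\beta<6$ and $0.77<\alpha_\eta<1$. In particular $3\alpha_\eta-1>9/7\ge1+2\eta$, so

$$2^{1-3\alpha_\eta}\le x. \tag{4}$$

We prove by induction on $D$ that $\mathbb F_2^D$ has an expansion with coefficients $\pm1$, length at most $R_D$ and weight at most $\Lambda_D$, where

$$R_D=8\,(2^D/\varepsilon)^{\alpha_\eta},\qquad\Lambda_D=\frac{2^{(1+\eta)D}}{1-\varepsilon}.$$

**Parameters.** Let $m\ge1$ be the least integer with $\beta^m\ge n/\varepsilon$. Then

$$4^m<4(n/\varepsilon)^{\alpha_\eta}=R_D/2.$$

If $D\le2m$, expand the cube into its $n\le4^m$ points, which have weight $n$. This case includes $D=0$.

Otherwise put $t=D-2m$ and take $H$ from Lemma A.3. Then

$$\sum_{d\ne0}x^{|Hd|}\le2^t\Big(\frac{1+x}{2}\Big)^m=n\beta^{-m}\le\varepsilon. \tag{5}$$

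Since $\varepsilon<1$, it follows that $Hd\ne0$ whenever $d\ne0$.

**The main sum.** The first sum in (3) has length $4^m\le R_D/2$ and weight $4^m2^t=n$.

**The corrections.** Write each non-binary $a$ as $b+\theta d$, with $b,d\in\mathbb F_2^t$ and $d\ne0$. Fix $d$. Let $S$ be the support of $Hd$, and let $w=|S|\ge1$. Let $H_S$ consist of the rows of $H$ indexed by $S$, and let $h\le w$ be its rank.

Split the vectors $b$ into the $2^h$ cosets of $\ker H_S$. On one coset $b_0+\ker H_S$, the factor $E_{(Ha)_\ell}$ is a fixed $\mathbb K$-line $L_\ell$ for $\ell\in S$, and it is $\mathbb F_2^2$ for $\ell\notin S$. Up to the order of coordinates, the corresponding sets $J_a$ therefore have disjoint union

$$(b_0+\theta d+\ker H_S)\times\prod_{\ell\in S}L_\ell\times\prod_{\ell\notin S}\mathbb F_2^2. \tag{6}$$

Binary vectors that are independent over $\mathbb F_2$ remain independent over $\mathbb K$. So (6) is the image of $\mathbb F_2^{D'}\times\mathbb K^w$ under an injective $\mathbb K$-affine map from $\mathbb K^{D'+w}$, where

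$$D'=(t-h)+2(m-w)=D-h-2w<D.$$

Take the expansion of $\mathbb F_2^{D'}$ given by induction, replace each flat $F$ by $F\times\mathbb K^w$, and apply this map. The result is an expansion of (6) with length at most $R_{D'}$ and weight at most $2^w\Lambda_{D'}$.

Now sum over the $2^h$ cosets. By $h\le w$ and (4), the length spent on this $d$ is at most

$$2^hR_{D'}=2^{(1-\alpha_\eta)h-2\alpha_\eta w}R_D\le2^{(1-3\alpha_\eta)w}R_D\le x^wR_D .$$

The weight spent on it is at most

$$2^{h+w}\Lambda_{D'}=2^{-\eta h-(1+2\eta)w}\Lambda_D\le x^w\Lambda_D .$$

**Totals.** By (5), the whole expansion has length at most $R_D/2+\varepsilon R_D\le R_D$. Its weight is at most $n+\varepsilon\Lambda_D\le\Lambda_D$. This completes the induction, and Lemma A.1 gives the scheme.

Every choice above is deterministic. Since $4^m\ge n^{\alpha_\eta}$, we have $4^t\le\sqrt n$, so finding the codes takes negligible time.

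**Arbitrary $n$.** For large $n$, take $\eta=0$ and $\varepsilon=1/\log n$. Choose a power of two $b\in(\varepsilon n/2,\varepsilon n]$. Pad the inputs with zeros and apply the $b\times b$ scheme to each of the $\lceil n/b\rceil^3$ block products. Deleting the padded coordinates increases no norm. Hence

$$\gamma\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\,n^3,\qquad r=O\big(n^{2+\alpha}/\varepsilon\big).$$

The operation count is $O(n^{2+\alpha}\log^2n)=O(n^{2.829})$. ∎

### A.5 Proof of Theorem 4.2

**Lemma A.4.** *Let $b$ be a power of two, $0<\varepsilon\le1/2$ and $0<\rho\le\varepsilon^{1+\alpha}b^{1-\alpha}/8$. There is an exact $b\times b$ scheme with $\rho_G\le\rho$ and at most $b^3/(\rho(1-\varepsilon)^3)$ terms.*

*Proof.* Theorem 4.1 with $\eta=0$ gives a scheme with

$$r_0\le8\varepsilon^{-\alpha}b^{2+\alpha}\le\varepsilon b^3/\rho,\qquad\gamma\le b^3/(1-\varepsilon).$$

Put $\tau=(1-\varepsilon)\rho$ and split term $s$ into $\lceil c_s/\tau\rceil$ equal parts. This preserves exactness and $\gamma$. Every part has norm at most $\tau$, so

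$$\operatorname{Tr}G\le\tau\gamma\le\rho b^3=\rho\,\mathbf 1^\top G\mathbf 1.$$

The number of parts is at most

$$r_0+\frac\gamma\tau\le\frac{b^3}\rho\Big(\varepsilon+\frac1{(1-\varepsilon)^2}\Big)\le\frac{b^3}{\rho(1-\varepsilon)^3}.\qquad∎$$

*Proof of Theorem 4.2.* For any admissible scheme, (2) and Cauchy–Schwarz give

$$\mathbf 1^\top q\le\sqrt{r\operatorname{Tr}G}\le\sqrt{r\rho\,\mathbf 1^\top G\mathbf 1}.$$

So $2\,\mathbf 1^\top q-\mathbf 1^\top G\mathbf 1\le r\rho\le\rho kn^2$. By (1), and because the error is nonnegative, $1-v_k^*(\rho)\le\mu$.

For the other direction, put $\varepsilon=4\sqrt{\rho/N^{1-\alpha}}$. If $\varepsilon\ge1/6$, the empty scheme suffices.

Otherwise $N\ge16/\varepsilon^2$, so there is a power of two $b\ge1$ in $(\varepsilon N/2,\varepsilon N]$. It satisfies

$$\varepsilon^{1+\alpha}b^{1-\alpha}/8\ge\varepsilon^2N^{1-\alpha}/16=\rho ,$$

so Lemma A.4 applies.

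Let $\ell=\lfloor(1-\varepsilon)N/b\rfloor$. Multiply the leading $\ell b\times\ell b$ submatrices using $\ell^3$ copies of that scheme, and return zero elsewhere. This takes at most $N^3/\rho\le kn^2$ terms.

The output consists of $(\ell b)^3$ of the $n^3$ elementary terms of $AB^\top$, which are orthonormal in expectation. Therefore

$$\mathbf 1^\top G\mathbf 1=\mathbf 1^\top q=(\ell b)^3,\qquad\operatorname{Tr}G\le\rho(\ell b)^3.$$

The scheme is admissible, and (1) gives

$$1-v_k^*(\rho)\ge\frac{(\ell b)^3}{n^3}\ge(1-2\varepsilon)^3\mu\ge(1-6\varepsilon)\mu.\qquad∎$$

### A.6 Proofs of Corollaries 4.3 and 4.4

*Corollary 4.3.* Put $y=\mathbf 1^\top q/n^3$. Cauchy–Schwarz gives $\mathbf 1^\top G\mathbf 1\ge y^2n^3$ and $\operatorname{Tr}G\ge y^2n^6/r$. The relative error, including the noise, is therefore at least

$$1-2y+\Big(1+\frac{u^2n}k\Big)y^2\ge\frac{u^2n}{k+u^2n}.$$

Conversely, apply Lemma A.4 with $b=n$ and $\rho=(1-\varepsilon)^{-3}n/k$. Its hypothesis holds because $\rho\le8n/k\le\varepsilon^2n^{1-\alpha}/8$. We obtain an exact scheme with at most $kn^2$ terms. Scaling its output by $1/(1+u^2\rho_G)$ gives relative error

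$$\frac{u^2\rho_G}{1+u^2\rho_G}\le\frac{u^2\rho}{1+u^2\rho}\le(1-\varepsilon)^{-3}\frac{u^2n}{k+u^2n}.\qquad∎$$

*Corollary 4.4.* Choose a power of two $b\in(k^{5/4}/2,\,k^{5/4}]$, so that $b\le n$. Sample $b$ indices independently, with probabilities proportional to $\|a_j\|\|b_j\|$, and reweight them to get an unbiased estimate. Its expected squared error is at most

$$\frac1b\Big(\sum_j\|a_j\|\|b_j\|\Big)^2\le\frac{\|A\|_F^2\|B\|_F^2}{b}.$$

The estimate consists of $\lceil n/b\rceil^2$ products of size $b\times b$. Compute them by Theorem 4.1 with $\eta=1/7$ and $\varepsilon=1/2$. Since $\alpha_{1/7}<4/5$, the cost is $O(n^2b^{4/5}\log n)=O(kn^2\log n)$. ∎

### A.7 Proof of Proposition 4.5

Discard zero terms and rescale so that $\|U_s\|_F=1$. Define $\xi_s\ge0$ by $\xi_s^2=1-\|U_s\|_2^2$. By (2),

$$n^3=\sum_sq_s\le\sum_sc_s\sqrt{1-\xi_s^2}\le\gamma-\frac12\sum_sc_s\xi_s^2. \tag{7}$$

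Define $n^3\times n^3$ matrices by

$$X_s\big[(i,l,j'),(i',l',j)\big]=U_s[i,j]\;V_s[l,j']\;W_s[i',l'].$$

Exactness says that $\sum_sX_s=I$. Up to a permutation of columns, $X_s=U_s\otimes\operatorname{vec}(V_s)\operatorname{vec}(W_s)^\top$. Its nonzero singular values are thus $c_s$ times those of $U_s$.

Write $X_s=Y_s+Z_s$, where $Y_s$ is a best rank-one approximation. The nuclear norm of $Z_s$ is at most $c_s\xi_s\sqrt n$. On the other hand, $\sum_sZ_s=I-\sum_sY_s$ fixes pointwise a subspace of dimension at least $n^3-r$, so its nuclear norm is at least $n^3-r$. By Cauchy–Schwarz and (7),

$$(n^3-r)^2\le n\Big(\sum_sc_s\xi_s\Big)^2\le n\gamma\sum_sc_s\xi_s^2\le2n\gamma(\gamma-n^3).\qquad∎$$

### A.8 Proof of Proposition 4.6

The binary points of a $j$-dimensional flat form an $\mathbb F_2$-affine space of dimension at most $j$, or the empty set. Call a term *principal* if $\lambda_\nu>0$ and $F_\nu$ has exactly $2^{\dim F_\nu}$ binary points. Write $\Lambda=\Lambda_1+\Lambda_2+\Lambda'$, where:

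- $\Lambda_1$ is the weight of the principal terms of dimension at most $D/2$;
- $\Lambda_2$ is the weight of the other principal terms;
- $\Lambda'$ is the weight of all remaining terms.

Summing the expansion over $\mathbb F_2^D$ gives $n\le\Lambda-\Lambda'/2$. Hence

$$\Lambda'\le2(\Lambda-n). \tag{8}$$

**Small flats.** Let $\Omega_1$ be the set of binary points on the flats counted in $\Lambda_1$. Summing the expansion over $\Omega_1$ gives $|\Omega_1|\ge\Lambda_1-\Lambda'$.

**Large flats.** Let $\psi(x+\theta z)=(-1)^z$ for $x,z\in\mathbb F_2$. For a function $\phi$ on $\mathbb K^D$, define

$$\widehat\phi(y)=\frac1n\sum_{p\in\mathbb K^D}\phi(p)\,\psi(p\cdot y),\qquad y\in\mathbb F_2^D.$$

The indicator of the cube has transform identically $1$.

For a $j$-dimensional flat $p_0+L$, the transform equals $\psi(p_0\cdot y)\,4^j/n$ on the binary points of $L^\perp$, and it vanishes elsewhere. There are at most $2^{D-j}$ such points, so the transform has $\ell_1$ norm at most $2^j$.

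For a principal flat, $p_0$ and a basis of $L$ can be chosen binary. Then $L^\perp$ has exactly $2^{D-j}$ binary points, and the transform is nonnegative with sum $2^j$.

Let $\Omega_2$ be the union of the supports of the transforms of the flats counted in $\Lambda_2$. Summing the transformed expansion over $\Omega_2$ gives $|\Omega_2|\ge\Lambda_2-\Lambda'$.

**Conclusion.** Each principal term contributes at most $\sqrt n$ points, either to $\Omega_1$ or to $\Omega_2$. Together with (8), this yields

$$R\sqrt n\ge|\Omega_1|+|\Omega_2|\ge\Lambda-3\Lambda'\ge6n-5\Lambda .$$

If $\Lambda\le1.1\,n$, then $R\ge\sqrt n/2$, and the scheme of Lemma A.1 has $Rn^2\ge n^{5/2}/2$ terms. ∎
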